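# The Price of a Shared Vertex Embedding in Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor-based latent space model (TLSM) represents a multi-layer network by a CP decomposition whose two vertex factors coincide. We ask how many extra dimensions this requirement can cost. Twice the CP-rank always suffices, and we prove that the factor two is optimal. There are block models with $K$ communities and positive definite logit cores in every layer whose CP-rank is at most $(1+\epsilon)K$, but which need at least $(2-\epsilon)K$ embedding dimensions, even if every logit may be changed by a relative amount of order $\epsilon$. With $M$ layers, the worst ratio of embedding dimension to CP-rank is $2-M^{-\Theta(1)}$. It equals $1$ for two layers and is at least $5/4$ for three. In tensor language, the partially symmetric Comon conjecture fails over the reals by the largest possible factor, for border rank as well as for rank.

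## 1 Introduction

A multi-layer network records several kinds of relations on one set of vertices. The TLSM of [1] summarizes such a network by one vector $\boldsymbol\alpha_{i,\cdot}\in\mathbb R^R$ per vertex and one vector $\boldsymbol\beta_{m,\cdot}\in\mathbb R^R$ per layer. The logit of an edge between $i$ and $j$ in layer $m$ is $\sum_r\alpha_{i,r}\alpha_{j,r}\beta_{m,r}$. An unrestricted CP decomposition would give each vertex two vectors, one for each end of an edge. Since the network is undirected, one might expect that sharing a single vector costs nothing.

This expectation is used in [1, Section 2.1]. There, the multi-layer stochastic block model (MLSBM) is written as a TLSM, with $R$ equal to the CP-rank of its logit core, on the grounds that the slices of the core are symmetric. The consistency theory of [1] assumes that the chosen $R$ represents the true network, so the required value of $R$ matters. We therefore ask: *how far can the embedding dimension exceed the CP-rank, and how does the answer depend on the number of layers?*

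We make three contributions. First, we show that the supremum of the ratio is exactly two, and that it is approached at a polynomial rate in the number of layers. In the worst case, sharing the embedding thus saves essentially no parameters. Second, we show that the gap survives approximation. For the block models we construct, no TLSM estimator is consistent until its dimension is nearly twice the CP-rank. Third, we show that the gap first appears at three layers, where we give an explicit example.

Section 2 defines the embedding dimension and introduces the construction and the lower bound method. Section 3 states the main results, Section 4 treats networks with few layers, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related work

The MLSBM is studied in [17]. A CP decomposition with two equal factors is the INDSCAL model of Carroll and Chang [5], and its length was compared with the CP-rank for small real formats in [21]. Equality of the two is a partially symmetric form of Comon's conjecture [6]. Border rank and partially symmetric variants of that conjecture are discussed in [3, 7], and the case of two complex slices is treated in [4].

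For fully symmetric tensors, Shitov [19] introduced an approach to counterexamples by adjoining slices. Wang and Seigal [22] describe his real example of order four, which has ranks $761$ and $762$, and construct one of order six. Lovitz [15] recently gave a $27\times27\times27$ counterexample. Li showed that the gap in order three can exceed one [12], proved upper bounds on it [13], and found Hankel counterexamples of order four [14]. We claim no priority for the mere failure of equality. Our subject is its size in the semi-symmetric setting. We know of no earlier example, for rank or border rank, that approaches the factor two.

Several of our ingredients are classical. The CP-rank bound is evaluation and interpolation. The lower bound uses a linear flattening, as in [20, 11], but counts positive eigenvalues in place of the rank. Signatures of catalecticant matrices have been used for real ranks before; see [16]. Our sign pattern is modeled on the semiorderings of polynomial rings that are not orderings [18]. Counting sign patterns to defeat all real parameter values at once goes back at least to [2]. What is new is a family of flattenings, far more numerous than the layers, that are all nearly definite with prescribed signs on one tensor of nearly minimal CP-rank.

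### 1.2 Notations

All tensors and decompositions are real. A tensor $\mathcal B\in\mathbb R^{K\times K\times M}$ is *semi-symmetric* if its slices $B_m=\mathcal B_{\cdot,\cdot,m}$ are symmetric. Its CP-rank $\operatorname{rk}(\mathcal B)$ is the least number of rank-one tensors that sum to $\mathcal B$.

For a symmetric matrix $X$, let $n_+(X)$ and $n_-(X)$ be the numbers of positive and negative eigenvalues, and let $\operatorname{sig}(X)=n_+(X)-n_-(X)$. The function $n_+$ is subadditive, is invariant under congruence, and does not increase on passing to a principal submatrix.

We write $\otimes$ for the Kronecker product, $\oplus$ for the block diagonal sum, $\|\cdot\|$ for the Euclidean norm, and $[n]=\{1,\dots,n\}$. For $V,S\subset\mathbb Z^t$, we put $V+S=\{v+s:v\in V,\ s\in S\}$.

## 2 Embedding dimension

### 2.1 Block models in the TLSM

In the TLSM, edges are independent with probabilities $p_{i,j,m}$, and the logits $\theta_{i,j,m}=\log\{p_{i,j,m}/(s_n-p_{i,j,m})\}$ satisfy

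$$\theta_{i,j,m}=\sum_{r=1}^R\alpha_{i,r}\alpha_{j,r}\beta_{m,r}.\tag{1}$$

Here $s_n\in(0,1]$ is a sparsity factor. The *embedding dimension* $\operatorname{ed}(\Theta)$ of a semi-symmetric tensor $\Theta$ is the least $R$ for which (1) holds with real $\boldsymbol\alpha$ and $\boldsymbol\beta$. The layer effects $\beta_{m,r}$ may have either sign. We impose no norm constraints, so our lower bounds also hold under the constraints of [1].

In an MLSBM with nonempty communities and labels $\psi:[n]\to[K]$, we have $\theta_{i,j,m}=\mathcal B_{\psi_i,\psi_j,m}$ for a semi-symmetric *logit core* $\mathcal B$. Every semi-symmetric tensor is such a core. Since $\Theta$ and $\mathcal B$ arise from each other by repeating or deleting indices, they have the same CP-rank and the same embedding dimension.

Equivalently, $\operatorname{ed}(\mathcal B)$ is the least number of squares of linear forms whose span contains all the quadratic forms $x^TB_mx$. A product of two linear forms is a difference of two squares, so

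$$\operatorname{rk}(\mathcal B)\le\operatorname{ed}(\mathcal B)\le2\operatorname{rk}(\mathcal B).$$

We study the ratio

$$\kappa_M=\sup\frac{\operatorname{ed}(\mathcal B)}{\operatorname{rk}(\mathcal B)},$$

where the supremum runs over all $K$ and all nonzero semi-symmetric $\mathcal B\in\mathbb R^{K\times K\times M}$. Repeating a layer shows that $\kappa_M$ is nondecreasing.

A semi-symmetric $\mathcal B'$ is an *$\eta$-perturbation* of $\mathcal B$ if $|\mathcal B'_{u,v,m}-\mathcal B_{u,v,m}|\le\eta|\mathcal B_{u,v,m}|$ for all entries. Let $\operatorname{ed}_\eta(\mathcal B)$ be the least embedding dimension of an $\eta$-perturbation. If $\eta>0$ and $\mathcal B$ has no zero entry, these perturbations form a neighborhood of $\mathcal B$. Then $\operatorname{ed}_\eta(\mathcal B)$ is a lower bound on the partially symmetric border rank, which is the least $R$ such that $\mathcal B$ is a limit of tensors of the form (1).

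### 2.2 Lattice block models

We index the communities by a finite set $V\subset\mathbb Z^t$ and the layers by a finite set $S\subset\mathbb Z^t$. Let $\chi:\mathbb Z^t\to\{-1,1\}$ be any function that depends only on its argument modulo $2$. For an integer $D\ge2$, put $\rho=16Dt+1$ and define

$$\mathcal B_{u,v,s}=\lambda(u+v+s),\qquad \lambda(z)=\chi(z)\,\rho^{\|z\|^2},\qquad u,v\in V,\ s\in S.\tag{2}$$

This tensor is semi-symmetric and has nonzero integer entries. Multiplying it by a positive constant changes none of $\operatorname{rk}$, $\operatorname{ed}$ and $\operatorname{ed}_\eta$, so the logits can be made as small as desired.

**Lemma 1.** *The tensor (2) satisfies $\operatorname{rk}(\mathcal B)\le|V+S|$.*

When $V$ is a large box, the CP-rank is therefore at most slightly larger than the number of communities, whatever the signs $\chi$ are.

### 2.3 Inertia certificates

A *pencil* is a linear map $G(c)=\sum_{s\in S}c_sG_s$ from $\mathbb R^S$ to the symmetric matrices of some fixed size. For a tensor with slices $B_s$, we put $G(\mathcal B)=\sum_sG_s\otimes B_s$.

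**Lemma 2.** *For every pencil $G$ and every semi-symmetric $\mathcal B$,*

$$n_+(G(\mathcal B))\le\operatorname{ed}(\mathcal B)\cdot\max_{c\in\mathbb R^S}n_+(G(c)).$$

To gain a factor two, we need $G(\mathcal B)$ to be nearly positive definite while at most about half of the eigenvalues of each $G(c)$ are positive. We assemble such a pencil from small pieces.

A *probe* is a pair $(w,U)$, with $w\in\mathbb Z^t$, $U\subset\mathbb Z^t$ and $|U|=D$, such that $w-a-b\in S$ for all distinct $a,b\in U$. Its pencil has rows and columns indexed by $U$, and entries

$$G_{w,U}(c)_{a,b}=\begin{cases}c_{w-a-b},&a\ne b,\\0,&a=b.\end{cases}$$

Write $V_U=\{v\in\mathbb Z^t:v+U\subset V\}$.

**Lemma 3.** *Let $\mathcal B'$ be a $1/(4D)$-perturbation of the tensor (2). Then $\chi(s)B'_s$ is positive definite for every $s\in S$, and every probe satisfies*

$$n_+\big(-\chi(w)\,G_{w,U}(\mathcal B')\big)\ge(D-1)|V_U|.$$

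Thus a probe reads off the sign $\chi(w)$. Because its diagonal is zero, $w$ need not be congruent to any layer modulo $2$. This allows many more independent signs than layers. The next lemma shows that such signs can be chosen so that no single vector of layer effects correlates with them.

**Lemma 4.** *Let $G_1,\dots,G_J$ be pencils of $D\times D$ matrices on $\mathbb R^M$, with $J\ge M$. There are signs $\sigma_1,\dots,\sigma_J\in\{-1,1\}$ such that, for all $c\in\mathbb R^M$,*

$$\sum_{j=1}^Jn_+(\sigma_jG_j(c))\le\frac{JD}{2}(1+\gamma),\qquad \gamma=2\sqrt{\frac MJ\log\frac{8eD^2J}{M}}.$$

## 3 Asymptotic theory

### 3.1 The factor two is optimal

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1)$ there is an $M\le C\epsilon^{-52}$ such that, for infinitely many $K$, some semi-symmetric $\mathcal B\in\mathbb Z^{K\times K\times M}$ has positive definite slices, has no zero entry, and satisfies*

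$$K\le\operatorname{rk}(\mathcal B)\le(1+\epsilon)K,\qquad \operatorname{ed}(\mathcal B)\ge\operatorname{ed}_{\epsilon/C}(\mathcal B)\ge(2-\epsilon)K.$$

Neither the number of layers nor the tolerance $\epsilon/C$ depends on $K$. The examples also satisfy the layer-wise positive semi-definiteness that is often assumed for multi-layer block models, so that assumption does not prevent the gap.

With a fixed number of layers, the ratio stays bounded away from two.

**Theorem 2.** *There is an absolute constant $C'$ such that, for all $M\ge1$,*

$$2-C'M^{-1/52}\le\kappa_M\le2-\frac{2}{M^2+M+1}.$$

*In particular, $\sup_M\kappa_M=2$.*

A number of layers polynomial in $1/\epsilon$ is therefore both necessary and sufficient for a ratio of $2-\epsilon$. We have not optimized the exponent $52$.

### 3.2 Consequences for network estimation

The first consequence is stated in the loss used in [1, Theorem 1]. The fitted embeddings may vary within communities.

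**Corollary 1.** *Let $\Theta^*$ be the logit tensor of an MLSBM on $n$ vertices whose core $\mathcal B$ is a positive multiple of a tensor from Theorem 1. Let $n_{\min}$ be the smallest community size. Every $\widehat\Theta$ of the form (1) with $R<(2-\epsilon)K$ satisfies*

$$\frac1{n\sqrt M}\|\widehat\Theta-\Theta^*\|_F\ge\frac{\epsilon\,n_{\min}}{Cn\sqrt M}\min_{u,v,m}|\mathcal B_{u,v,m}|.$$

For a fixed core and fixed community proportions, the right side is a positive constant. Hence no estimator of this dimension is consistent, for any sparsity level, penalty or algorithm. In contrast, a model with two vectors per vertex is exactly specified in dimension at most $(1+\epsilon)K$.

For the second consequence, let $\mathcal B^+$ and $\mathcal B^-$ have slices $B_m\oplus B_m$ and $B_m\oplus(-B_m)$. They describe networks with two groups of communities, and they differ only in the sign of the logits inside the second group.

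**Corollary 2.** *For the tensors $\mathcal B$ constructed in the proof of Theorem 1,*

$$\operatorname{rk}(\mathcal B^+)=\operatorname{rk}(\mathcal B^-),\qquad \operatorname{ed}(\mathcal B^-)\le(2+2\epsilon)K,\qquad \operatorname{ed}(\mathcal B^+)\ge(4-2\epsilon)K.$$

The two tensors are congruent over $\mathbb C$. For $\mathcal B^+$, a complex shared embedding therefore needs only about half as many dimensions as a real one.

## 4 Networks with few layers

**Theorem 3.** *We have $\kappa_1=\kappa_2=1$ and $\kappa_3\ge5/4$.*

The three-layer examples are explicit. Let the communities be the $K=\binom{k+2}2$ triples of nonnegative integers with sum $k\ge1$. Let $e_1,e_2,e_3$ be the standard basis vectors. With $z=u+v+e_m$, put

$$\mathcal B_{u,v,m}=\begin{cases}-145^{\|z\|^2},&\text{if all three coordinates of $z$ are odd},\\ \phantom{-}145^{\|z\|^2},&\text{otherwise}.\end{cases}\tag{3}$$

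All three slices are positive definite, and we prove that

$$\operatorname{rk}(\mathcal B)\le\binom{k+3}2,\qquad \operatorname{ed}_{1/12}(\mathcal B)\ge\frac34\binom{k+2}2+\frac12\binom{k+1}2.\tag{4}$$

For $k=11$, this is a $78\times78\times3$ tensor of CP-rank at most $91$. Every semi-symmetric tensor within relative entrywise error $1/12$ of it has embedding dimension at least $92$.

## 5 Conclusions

Sharing one embedding between the two ends of an edge can asymptotically double the dimension needed for a multi-layer block model, and small approximation errors do not remove this cost. The consistency results of [1] for correctly specified models are unaffected, but for block models the dimension that must be used is the embedding dimension of the core.

Our examples are worst cases. They have many communities and logits of very different magnitudes, so the constant in Corollary 1 is very small once the logits are scaled to be bounded. We have not determined the exact decay exponent of $2-\kappa_M$ or the value of $\kappa_3$. The lower bound uses the order of $\mathbb R$ and does not determine the corresponding ratio over $\mathbb C$.

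## Appendix: Technical proofs

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** The Laurent monomials $x^z$, $z\in V+S$, are linearly independent functions on $(0,\infty)^t$. Hence there are $N=|V+S|$ points $x_1,\dots,x_N$ for which the square matrix $(x_r^z)_{z,r}$ is invertible. For each $v\in V$, we can therefore find real numbers $g_r(v)$ with

$$\lambda(z+v)=\sum_{r=1}^Ng_r(v)\,x_r^z\qquad\text{for all }z\in V+S.$$

Taking $z=u+s$ gives $\mathcal B_{u,v,s}=\sum_rx_r^u\,g_r(v)\,x_r^s$. ∎

**Proof of Lemma 2.** If $B_s=\sum_{r\le R}\beta_{s,r}\boldsymbol\alpha_{\cdot,r}\boldsymbol\alpha_{\cdot,r}^T$ for all $s$, then

$$G(\mathcal B)=\sum_{r\le R}G(\boldsymbol\beta_{\cdot,r})\otimes\boldsymbol\alpha_{\cdot,r}\boldsymbol\alpha_{\cdot,r}^T.$$

The $r$-th summand has at most $n_+(G(\boldsymbol\beta_{\cdot,r}))$ positive eigenvalues, and $n_+$ is subadditive. ∎

**Proof of Lemma 3.** Put $\eta=1/(4D)$ and $\delta=\sum_{y\in\mathbb Z^t\setminus\{0\}}\rho^{-\|y\|^2}$. Then

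$$\delta\le\Big(1+\frac2{\rho-1}\Big)^t-1\le e^{1/(8D)}-1\le\frac1{4D},\qquad\text{so}\qquad \eta+(1+\eta)\delta\le\frac3{4D}.\tag{5}$$

Fix $w\in\mathbb Z^t$ and let $d_v=\rho^{\|2v+w\|^2/2}$. The parallelogram law gives

$$\|u+v+w\|^2=\tfrac12\|2u+w\|^2+\tfrac12\|2v+w\|^2-\|u-v\|^2.$$

Since $\chi(2v+w)=\chi(w)$, it follows that

$$\frac{|\lambda(u+v+w)|}{d_ud_v}=\rho^{-\|u-v\|^2},\qquad \frac{\lambda(2v+w)}{d_v^2}=\chi(w).\tag{6}$$

First take $w=s\in S$, and divide the $(u,v)$ entry of $\chi(s)B'_s$ by $d_ud_v$. This is a congruence. By (5) and (6), the result differs from the identity by a symmetric matrix whose absolute row sums are at most $3/(4D)<1$. It is therefore positive definite.

Now let $(w,U)$ be a probe. The matrix $G_{w,U}(\mathcal B)$ is indexed by $U\times V$. Consider its principal submatrix on the distinct indices $(a,v+a)$, where $a\in U$ and $v\in V_U$. The entry in row $(a,u+a)$ and column $(b,v+b)$ is zero if $a=b$. Otherwise it equals

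$$\mathcal B_{u+a,\,v+b,\,w-a-b}=\lambda(u+v+w).$$

Take the same submatrix of $-\chi(w)G_{w,U}(\mathcal B')$ and divide this entry by $d_ud_v$. By (6), we obtain

$$(I_D-\mathbf 1\mathbf 1^T)\otimes I_{|V_U|}+E,$$

where $E$ is symmetric with absolute row sums at most $(D-1)\{\eta+(1+\eta)\delta\}<1$. The first summand has eigenvalue $1$ with multiplicity $(D-1)|V_U|$. Since the operator norm of $E$ is less than $1$, the sum is positive definite on that eigenspace. ∎

**Proof of Lemma 4.** We use Warren's bound [23] in the following form [8]. If $N\ge M$, then $N$ real polynomials of degree at most $D$ in $M$ variables realize at most $(8eDN/M)^M$ sign patterns in $\{-1,0,1\}^N$.

The characteristic polynomial of a symmetric matrix has only real roots, so Descartes' rule of signs is exact for it. The signs of its coefficients thus determine the signature. The non-leading coefficients for $G_1(c),\dots,G_J(c)$ are $DJ$ polynomials in $c$ of degree at most $D$. Hence, as $c$ ranges over $\mathbb R^M$, the vector $(\operatorname{sig}G_j(c))_{j\le J}\in[-D,D]^J$ takes at most $L=(8eD^2J/M)^M$ values.

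Choose the signs $\sigma_j$ independently and uniformly. For each of these values $y$, Hoeffding's inequality gives

$$\mathbb P\Big(\sum_j\sigma_jy_j\ge\gamma JD\Big)\le e^{-\gamma^2J/2}=L^{-2}.$$

By a union bound, some choice of signs satisfies $\sum_j\sigma_j\operatorname{sig}G_j(c)\le\gamma JD$ for every $c$. Finally, $n_+(\sigma X)\le\{D+\sigma\operatorname{sig}(X)\}/2$ for every symmetric $D\times D$ matrix $X$ and every sign $\sigma$. ∎

### A.2 Proof of Theorem 1

*Step 1: a code.* Fix an integer $h\ge1$ and put $D=\lceil e^{h/8}\rceil\ge2$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ in $\{0,1\}^h$ has at most $2^he^{-h/8}$ points. The greedy Gilbert–Varshamov construction therefore gives a set $\mathcal C\subset\{0,1\}^h$ of $D$ words with pairwise distances greater than $h/4$.

*Step 2: the layers.* Let $q=6^4$ and $t=hq$. Index the coordinates of $\mathbb Z^t$ by $[h]\times[q]$, so that they form $h$ groups of size $q$. Let $S$ consist of the vectors in $\{-1,0,1\}^t$ that have at most one nonzero coordinate in each group and at most $3h/4$ nonzero coordinates in total. Then

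$$M=|S|=\sum_{l\le3h/4}\binom hl(2q)^l\le3^hq^{3h/4}=648^h.$$

*Step 3: the probes.* For each $j=(j_1,\dots,j_h)\in[q]^h$, put

$$w_j=\sum_{i=1}^he_{(i,j_i)},\qquad U_j=\Big\{\sum_{i=1}^hx_i\,e_{(i,j_i)}:x\in\mathcal C\Big\}.$$

Suppose that $a,b\in U_j$ come from distinct words $x,x'$. The vector $w_j-a-b$ has entry $1-x_i-x_i'$ at $(i,j_i)$ and is zero elsewhere. This entry lies in $\{-1,0,1\}$ and vanishes whenever $x_i\ne x_i'$, which happens for more than $h/4$ indices. So $w_j-a-b\in S$, and $(w_j,U_j)$ is a probe.

There are $J=q^h=1296^h$ probes, and hence $M/J\le2^{-h}$.

*Step 4: the signs.* Apply Lemma 4 to the pencils $G_{w_j,U_j}$, which do not depend on $\chi$ or $V$. Let $\sigma_j$ be the resulting signs, and put $G=\bigoplus_j\sigma_jG_{w_j,U_j}$. The function $y\mapsto y\log(8eD^2/y)$ increases on $(0,1]$, so

$$\max_cn_+(G(c))\le\frac{JD}2(1+\gamma),\qquad \gamma\le2\sqrt{2^{-h}\log(8eD^22^h)}\le C_1e^{-h/8}\tag{7}$$

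for an absolute constant $C_1$.

The vectors $w_j$ are pairwise distinct modulo $2$. Each has $h$ odd coordinates, so none is congruent to an element of $S$. We may therefore set $\chi=-\sigma_j$ on the class of $w_j$, and $\chi=1$ on all remaining classes. In particular, $\chi=1$ on $S$.

*Step 5: the two bounds.* Let $V=[k]^t$ and $K=k^t$, and let $\mathcal B$ be the tensor (2). By Lemma 3, its slices are positive definite, so $\operatorname{rk}(\mathcal B)\ge K$. Since $V+S\subset\{0,\dots,k+1\}^t$, Lemma 1 gives

$$\operatorname{rk}(\mathcal B)\le(k+2)^t.\tag{8}$$

Let $\mathcal B'$ be any $1/(4D)$-perturbation of $\mathcal B$. Each $V_{U_j}$ contains $[k-1]^t$, and $\sigma_j=-\chi(w_j)$. Lemma 3 thus gives

$$n_+(G(\mathcal B'))\ge J(D-1)(k-1)^t.\tag{9}$$

Combining (7), (9) and Lemma 2, we obtain

$$\operatorname{ed}(\mathcal B')\ge2\,\frac{1-1/D}{1+\gamma}\,(k-1)^t\ge\big(2-C_2e^{-h/8}\big)(k-1)^t,\tag{10}$$

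where $C_2=2+2C_1$.

*Step 6: the parameters.* Take the least $h\ge1$ with $C_2e^{-h/8}\le\epsilon/2$. Then $e^{h/8}=O(1/\epsilon)$, and so $4D=O(1/\epsilon)$. Since $8\log648<52$, we also have $M\le(e^{h/8})^{52}=O(\epsilon^{-52})$. The implied constants are absolute.

With $h$ and $t$ fixed, $(k+2)^t/K$ and $(k-1)^t/K$ tend to $1$ as $k\to\infty$. Hence (8) and (10) prove the theorem for all sufficiently large $k$. ∎

### A.3 Proof of Theorem 2

*Lower bound.* Put $\epsilon=(C/M)^{1/52}$. If $\epsilon<1$, then Theorem 1 and the monotonicity of $\kappa_M$ give

$$\kappa_M\ge\frac{2-\epsilon}{1+\epsilon}\ge2-3\epsilon.$$

If $\epsilon\ge1$, the inequality $\kappa_M\ge2-3\epsilon$ is trivial.

*Upper bound.* Let $\mathcal B\ne0$, and define the symmetric bilinear map $T(x,y)=(x^TB_my)_{m\le M}$. Restricting to a complement of the common kernel of the slices changes neither $\operatorname{rk}$ nor $\operatorname{ed}$. We may thus assume that the slices are $K\times K$ with trivial common kernel. With $R=\operatorname{rk}(\mathcal B)$, write

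$$T(x,y)=\sum_{r=1}^Ru_r(x)\,v_r(y)\,c_r,$$

where $u_r,v_r$ are linear forms and $c_r\in\mathbb R^M$. The $u_r$ span the dual of $\mathbb R^K$, because the common kernel is trivial.

Choose a maximal linearly independent family $y_1,\dots,y_\ell$ with $T(y_i,y_j)=0$ for $i\ne j$, and let $Y$ be its span. The space $\{x:T(x,y_i)=0\text{ for all }i\}$ has dimension at least $K-M\ell$. By maximality it is contained in $Y$. Hence $\ell\ge K/(M+1)$.

After reordering, $u_1,\dots,u_\ell$ restrict to a basis of the dual of $Y$. Let $N$ be the projection onto $Y$ along $\bigcap_{r\le\ell}\ker u_r$. The symmetry of $T$ gives

$$T(x,x)=T(x-Nx,\,x+Nx)+T(Nx,Nx).$$

Since $u_r(x-Nx)=0$ for $r\le\ell$, the first term involves at most $R-\ell$ products of linear forms, and hence at most $2(R-\ell)$ squares. Writing $Nx=\sum_i\phi_i(x)y_i$, the second term is $\sum_i\phi_i(x)^2T(y_i,y_i)$, which involves at most $\ell$ squares. Therefore

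$$\operatorname{ed}(\mathcal B)\le2R-\frac K{M+1}.$$

Diagonalizing each slice separately shows that $\operatorname{ed}(\mathcal B)\le KM$. It follows that $\operatorname{ed}(\mathcal B)\{1+1/(M^2+M)\}\le2R$, which is the claimed bound. ∎

### A.4 Proofs of the corollaries

**Proof of Corollary 1.** Let $\mathcal B'_{u,v,m}$ be the average of $\widehat\theta_{i,j,m}$ over $i$ in community $u$ and $j$ in community $v$. Then $\mathcal B'$ has the form (1), with the community means of the fitted embeddings as its embeddings. So $\operatorname{ed}(\mathcal B')\le R<(2-\epsilon)K$.

By Theorem 1, some entry satisfies $|\mathcal B'_{u,v,m}-\mathcal B_{u,v,m}|>(\epsilon/C)|\mathcal B_{u,v,m}|$. The corresponding block of $\widehat\Theta-\Theta^*$ has at least $n_{\min}^2$ entries. By Jensen's inequality, its Frobenius norm is at least $n_{\min}|\mathcal B'_{u,v,m}-\mathcal B_{u,v,m}|$. ∎

**Proof of Corollary 2.** Multiplying every slice on the left by $I\oplus(-I)$ exchanges $\mathcal B^+$ and $\mathcal B^-$, so their CP-ranks agree.

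With $T$ as in Section A.3, the quadratic map of $\mathcal B^-$ is $T(x,x)-T(y,y)=T(x+y,x-y)$. It involves $\operatorname{rk}(\mathcal B)$ products of linear forms, so $\operatorname{ed}(\mathcal B^-)\le2\operatorname{rk}(\mathcal B)$.

Finally, $G(\mathcal B^+)$ is congruent by a permutation to $G(\mathcal B)\oplus G(\mathcal B)$. The lower bounds (9) and (10) therefore double. ∎

### A.5 Proof of Theorem 3

*Three layers.* The tensor (3) is (2) with $t=D=3$ and $S=\{e_1,e_2,e_3\}$, where $\chi=-1$ exactly on the class of $w=(1,1,1)$. Since $|V+S|=\binom{k+3}2$, Lemma 1 gives the first bound in (4).

With $U=S$, the pair $(w,U)$ is a probe, and $|V_U|=\binom{k+1}2$. Consider the pencil

$$G(c)=\operatorname{diag}(c_1,c_2,c_3)\oplus\begin{pmatrix}0&c_3&c_2\\c_3&0&c_1\\c_2&c_1&0\end{pmatrix},$$

whose second summand is $G_{w,U}(c)$. That summand has trace zero, so it has at most two positive eigenvalues. If all $c_i$ are positive, its determinant $2c_1c_2c_3$ is positive, so it has exactly one. In all cases, $n_+(G(c))\le4$.

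By Lemma 3, every $1/12$-perturbation $\mathcal B'$ satisfies

$$n_+(G(\mathcal B'))\ge3\binom{k+2}2+2\binom{k+1}2.$$

Lemma 2 now gives the second bound in (4). Letting $k\to\infty$ shows that $\kappa_3\ge5/4$.

*Two layers.* By monotonicity, it remains to prove $\kappa_2\le1$. An invertible linear change of the two layers preserves $\operatorname{rk}$ and $\operatorname{ed}$, so we may assume that $B_1$ has maximal rank in the span of $B_1,B_2$. We use two classical results.

First, by [10], a real symmetric pair is congruent to a direct sum of:

- a zero pair;
- singular pairs $\begin{pmatrix}0&L_{d_i}\\L_{d_i}^T&0\end{pmatrix}$, where $L_d$ is the $d\times(d+1)$ Kronecker pair and $d_i\ge1$;
- a regular pair of some size $n_0$.

By our choice of $B_1$, the regular pair is $(H,HX)$ with $H$ invertible. It splits further into blocks on which $X$ is cyclic, with minimal polynomial a power of a real irreducible polynomial.

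Second, by [9], the pair $L_d$ has CP-rank $d+1$, and

$$\operatorname{rk}(\mathcal B)=\sum_i2(d_i+1)+n_0+\nu,$$

where $\nu$ is the number of invariant factors of $X$ that are not products of distinct real linear factors.

The quadratic forms of a singular block involve $d_i+1$ products, and hence at most $2(d_i+1)$ squares. A regular block of size one needs one square. Among the other regular blocks, at most $\nu$ belong to any given irreducible polynomial. We can therefore collect them into at most $\nu$ groups with pairwise coprime minimal polynomials within each group, and $X$ is cyclic on each group. It suffices to show that a regular pair of size $d$ with cyclic $X$ needs at most $d+1$ squares.

Identify the underlying space with $\mathcal R=\mathbb R[x]/(P)$, where $\deg P=d$ and $X$ is multiplication by $x$. Since $X$ is self-adjoint for $H$, the two quadratic forms are $\Lambda(f^2)$ and $\Lambda(xf^2)$, where $\Lambda(f)=H(f,1)$. Every linear functional on $\mathcal R$ can be written as

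$$\Lambda(f)=\sum_{P(z)=0}\operatorname{Res}_z\frac{fQ}{P}$$

with a real polynomial $Q$, the sum running over complex roots. As $H$ is invertible, $Q$ is coprime to $P$.

Choose a real polynomial $Z$ of degree $d+1$, with distinct real roots and coprime to $P$, such that $QZ>0$ at every real root of $P$. To do so, put one root between two consecutive real roots of $P$ whenever $Q$ has opposite signs at them. This uses at most $d-1$ roots. Put the others to the right of all real roots of $P$, and choose the overall sign.

The element $QZ$ is a unit of $\mathcal R$ and is a square in each residue field. By Hensel's lemma and the Chinese remainder theorem, $QZ=\phi^2$ in $\mathcal R$ for some $\phi$. Let $F$ be the representative of $\phi f$ of degree less than $d$. For $j=0,1$, the residue theorem gives

$$\Lambda(x^jf^2)=\sum_{P(z)=0}\operatorname{Res}_z\frac{x^jF^2}{PZ}=-\sum_{Z(z)=0}\frac{z^j}{P(z)Z'(z)}\,F(z)^2.$$

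There is no residue at infinity, because the numerator has degree at most $2d-1$ and the denominator has degree $2d+1$. Each of the $d+1$ values $F(z)$ is a real linear form in $f$. So $d+1$ squares suffice, and $\operatorname{ed}(\mathcal B)\le\operatorname{rk}(\mathcal B)$. ∎
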